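# Sharp Limits on Delay-Induced Instability in Replicator Populations with Heterogeneous Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Itkin's delayed replicator model of institutional repression, identical agents oscillate once the institution's lag exceeds a critical delay. We ask how much of this instability remains when agents differ in the benefit they draw from radical behavior. We answer in two stages.

First, for a well-mixed population and any smooth increasing response, we prove that the long-run amplitude is at most the mass of agents who are exactly indifferent at equilibrium. This bound is sharp. An atomless distribution of benefits, however narrow, therefore gives convergence at every delay. For $N$ agents with distinct benefits and equal learning speeds, the delay needed for permanent oscillation grows at least linearly in $N$, and we find the optimal constant. For a logistic response, a common initial state, and benefits uniform on a band of half-width $\varepsilon\to0$, we derive a closed-form critical delay that increases with the age of the population. It locates the end of the oscillation exactly for a centered response, and to within 2% of the delay otherwise.

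Second, we bound the oscillations that any regulator can sustain in a three-action network model with independent random benefits. We also prove convergence to the equilibrium set in potential games, at every bounded delay and step size, when the agents' private payoff differences have bounded densities.

All results concern deterministic replicator (exponential-weights) learning, not tabular Q-learning.

## 1 Introduction

An institution that punishes on the basis of old observations can turn corrective feedback into oscillation. Itkin (2026) models this by

$$\dot x=x(1-x)\,[\,a-Cp(x(t-\Delta))\,],\tag{1}$$

where $x$ is the radical fraction, $a$ the benefit of radical behavior, $C$ the punishment cost and $p$ the institutional response. The equilibrium $x^*$ loses stability at

$$\Delta_c=\frac{\pi}{2Cx^*(1-x^*)p'(x^*)},$$

and Itkin proves that the Hopf bifurcation is supercritical for every logistic response. His simulations then add heterogeneous benefits, a third action and a network. The present paper determines how far the instability theorem extends in that direction.

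Delay-induced instability is well established for replicator dynamics with common payoffs (Alboszta and Miękisz, 2004; Wesson et al., 2016). A large step size has a similar effect, making multiplicative weights chaotic in congestion games (Chotibut et al., 2020). Bielawski et al. (2025) show that this chaos survives in heterogeneous populations of learners who face the same costs. Known remedies for delay change the learning rule (Park and Leonard, 2023). A separate literature studies persistent differences in payoffs (Ely and Sandholm, 2005; Zusai, 2018), and proves stability in potential games when feedback is instantaneous. To our knowledge, it was not known whether the delay-induced cycle survives such differences.

Our central finding is that the cycle requires a positive mass of agents with exactly the same benefit. Two replicator agents whose benefits differ by $\varepsilon$ drift apart in log-odds at speed $\varepsilon$, whatever the institution does. The undecided fraction of the population therefore shrinks, and the gain of the feedback loop shrinks with it.

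We turn this observation into lower bounds on the delay needed for oscillation, with examples that attain them. For the centered logistic response, the threshold $\Delta_c$ rises to at least $N\Delta_c$ for $N$ distinct agents. For a narrow uniform band of benefits, it rises to $\Delta_c\,\frac{\varepsilon t}{2}\coth\frac{\varepsilon t}{2}$ at age $t$. The same analysis gives the rate of forgetting at which permanent oscillation returns.

Section 2 develops the well-mixed theory. Section 3 treats networks and potential games. Section 4 discusses implications and limitations. Appendix A proves three lemmas on scalar delay equations.

## 2 Theory: Delayed Repression with Heterogeneous Benefits

### 2.1 Problem formulation

Agents are points $\omega$ of a probability space with measure $\mu$. We write $\sigma(y)=1/(1+e^{-y})$.

- **Input:** measurable benefits $a_\omega\in\mathbb R$ and learning speeds $\beta_\omega>0$, a cost $C>0$, and a delay $\Delta>0$. The response $p:[0,1]\to[0,1]$ is $C^1$ with $p'>0$, and $\ell=\max p'$.
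- **State:** the probability $x_\omega=\sigma(y_\omega)\in(0,1)$ that agent $\omega$ acts radically, and the aggregate $x=\int x_\omega\,d\mu$. The aggregate has a continuous history on $[-\Delta,0]$.
- **Dynamics:** each agent follows the replicator equation, which in log-odds reads

$$\dot y_\omega=\beta_\omega\,[\,a_\omega-Cp(x(t-\Delta))\,].\tag{2}$$

- **Question:** for which delays can $x$ oscillate, with what amplitude, and for how long?

Identical agents give (1). The *logistic* response is $p(x)=\sigma(k(x-x_c))$.

### 2.2 Equilibrium and long-run amplitude

Put $G_-(q)=\mu(a_\omega>q)$ and $G_+(q)=\mu(a_\omega\ge q)$. There is a unique punishment level $q^*$ with

$$Cp(G_-(q^*))\le q^*\le Cp(G_+(q^*)).$$

Indeed, the largest $q$ with $q\le Cp(G_+(q))$ satisfies both inequalities. Two solutions $q_1<q_2$ would give $q_2\le Cp(G_+(q_2))\le Cp(G_-(q_1))\le q_1$. Let $x_\pm=G_\pm(q^*)$, so that $x_+-x_-$ is the mass of indifferent agents.

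**Theorem 1 (Long-run amplitude).**

(i) *For every delay and every initial state,*

$$x_-\le\liminf_{t\to\infty}x(t)\le\limsup_{t\to\infty}x(t)\le x_+.$$

*In particular, $x(t)$ converges if the distribution of benefits has no atoms.*

(ii) *Suppose $\beta_\omega\equiv1$ and $Cp(x_-)<q^*<Cp(x_+)$. For each $\delta>0$ and all sufficiently large $\Delta$, some solution has $\liminf x\le x_-+\delta$ and $\limsup x\ge x_+-\delta$.*

*Proof.* (i) Let $q(t)=t^{-1}\int_0^tCp(x(r-\Delta))\,dr$ be the average punishment. Then

$$y_\omega(t)=y_\omega(0)+\beta_\omega t\,(a_\omega-q(t)),\qquad t\dot q=Cp(x(t-\Delta))-q.\tag{3}$$

Thus $|\dot q|\le C/t$. Fix $\delta>0$. If $t$ is large and $q(t)\ge q^*+2\delta$, then $q(t-\Delta)\ge q^*+\delta$. By dominated convergence,

$$x(t-\Delta)\le\int\sigma\big(y_\omega(0)+\beta_\omega(t-\Delta)(a_\omega-q^*-\delta)\big)\,d\mu\le x_-+o(1).$$

Hence $t\dot q\le-\delta$ at all sufficiently large such times. Since $\int^\infty dt/t=\infty$, we get $\limsup q\le q^*+2\delta$. The lower bound is symmetric, so $q(t)\to q^*$. By (3), agents with $a_\omega>q^*$ tend to $1$ and agents with $a_\omega<q^*$ tend to $0$. This proves (i).

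(ii) Decrease $\delta<1/2$ so that $Cp(x_+-\delta)\ge q^*+c$ and $Cp(x_-+\delta)\le q^*-c$ for some $c>0$. Let $\sigma(-Z)=\delta$. Start all agents at log-odds $Z$, with constant history. Then $y_\omega=z+t(a_\omega-q^*)$, where $\dot z=q^*-Cp(x(t-\Delta))$ and we set $z=Z$ on $[-\Delta,0]$. Consequently

$$x\ge x_+\sigma(z),\qquad 1-x\ge(1-x_-)\sigma(-z).\tag{4}$$

So $z\ge Z$ implies $x\ge x_+-\delta$, and $z\le-Z$ implies $x\le x_-+\delta$.

Suppose $z\ge Z$ on an interval of length $\Delta$. It then decreases at rate at least $c$ until it reaches $Z$, at a time $t_1$, and continues to do so until $t_1+\Delta$. Since $|\dot z|\le C$, we have $z\le-Z$ from time $t_1+2Z/c$ to time $t_1+\Delta+(c\Delta-2Z)/C$. For large $\Delta$ this interval has length at least $\Delta$. The argument now repeats forever with alternating signs. ∎

### 2.3 Finite populations

The sharp constants below rest on three lemmas, proved in Appendix A.

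**Lemma 1 (Confinement).** *Let $\dot z=u(t)-\gamma z$ on an interval starting at $t_0$, with $u$ continuous, $|u|\le C$ and $\gamma\ge0$. Suppose $|z|\le Z$ on $[t_0-\Delta,t_0]$, and $u(t)z(t-\Delta)<0$ whenever $|z(t-\Delta)|\ge Z$. Then $|z|\le Z+C\Delta$.*

**Lemma 2 (Below $\pi/2$).** *Let $f$ be strictly decreasing and $b$-Lipschitz, with $f(z^*)=0$ and $b\Delta<\pi/2$. The only bounded solution of $\dot z=f(z(t-\Delta))$ on $\mathbb R$ is $z\equiv z^*$.*

**Lemma 3 (Above $\pi/2$).** *For $s\in[0,\bar s]$, let $f_s(v)$ and $f_s'(v)$ be bounded and jointly continuous, with $f_s'<0$, $f_s(0)=0$ and $|f_s'(0)|\Delta>\pi/2$. Given $B>0$ and $v_0\ne0$, there are $\eta,H,\kappa>0$ with the following property.*

*Let $T\le\infty$. Suppose that $v=v_0$ on $[-\Delta,0]$, that $|v|\le B$, and that*

$$|\dot v(t)-f_{s(t)}(v(t-\Delta))|\le\kappa\qquad(0<t<T)$$

*for a $\kappa$-Lipschitz function $s(t)\in[0,\bar s]$. Then $v$ takes a value above $\eta$ and a value below $-\eta$ in every subinterval of $[0,T]$ of length $H$.*

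**Theorem 2 (The delay margin is linear in $N$).** *Consider $N$ agents of mass $1/N$ and speed $1$, with pairwise distinct benefits.*

(i) *At every delay, $\limsup x-\liminf x\le1/N$.*

(ii) *Every solution converges if $\Delta<2\pi N/(C\ell)$.*

(iii) *Suppose $p$ is logistic with $x_c=1/2$, $N$ is odd, and the median benefit is $C/2$. For every $\Delta>2\pi N/(C\ell)$, some solution does not converge.*

*Proof.* Part (i) follows from Theorem 1.

For (ii), we may assume that one agent has benefit $q^*$. Let $z$ be its log-odds. By (3), the other agents approach pure actions exponentially fast. Therefore

$$\dot z=f(z(t-\Delta))+e(t),\qquad f(z)=q^*-Cp\big(x_-+\sigma(z)/N\big),$$

where $e$ decays exponentially. If $f$ has no zero, then $z$ is monotone up to a convergent term, and $\sigma(z)$ converges.

If $f$ has a zero, Lemma 1 applied from a late time shows that $z$ is bounded. By Arzelà–Ascoli, the translates $z(t_n+\cdot)$ with $t_n\to\infty$ have subsequential limits. These are bounded solutions of $\dot z=f(z(t-\Delta))$ on $\mathbb R$. Since $f$ is $C\ell/(4N)$-Lipschitz, Lemma 2 shows that $z$ converges.

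In (iii) we have $q^*=C/2$, $f(0)=0$ and $|f'(0)|=C\ell/(4N)$. Take constant history and $y_i(0)=1+Y\operatorname{sgn}(a_i-q^*)$, with $Y\ge0$. Inequalities (4) hold for the median agent's log-odds $z$. Lemma 1 thus gives $|z|\le B$, with $B$ independent of $Y$. It follows that $|e|\le C\ell\,\sigma(B-Y)$. For large $Y$, Lemma 3 shows that $z$ oscillates forever, and hence so does $x$. ∎

### 2.4 Lifetime of the oscillation

When benefits are nearly equal, the population initially follows (1). We now find when it stops oscillating.

Let $a_\omega=a+\varepsilon\xi_\omega$, where $\xi\in[-1,1]$ has density at most $g$. Assume $p(0)<a/C<p(1)$, and put $x^*=p^{-1}(a/C)$. All agents have speed $1$ and start from the same $x_0\in(0,1)\setminus\{x^*\}$, with constant history. We also allow agents to forget past payoffs:

$$\dot y_\omega=a_\omega-Cp(x(t-\Delta))-\gamma y_\omega,\qquad\gamma=\varepsilon/S.\tag{5}$$

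Here $S\in(0,\infty]$ is fixed, and $S=\infty$ is the replicator equation.

The solution has the form $y_\omega=z(t)+s(t)\xi_\omega$. The *spread* $s(t)$ equals $\varepsilon t$ if $S=\infty$, and $S(1-e^{-\gamma t})$ otherwise. For $t\le0$, set $s(t)=0$ and $z(t)=z(0)$. Define

$$X(s,z)=\mathbb E\,\sigma(z+s\xi),\qquad f_s(z)=a-Cp(X(s,z)).$$

Then $x=X(s,z)$ and

$$\dot z=f_{s(t-\Delta)}(z(t-\Delta))-\gamma z.\tag{6}$$

Let $z_s$ be the zero of $f_s$, and put

$$\Delta_c(s)=\frac{\pi}{2|f_s'(z_s)|}.$$

Thus $\Delta_c(0)$ is Itkin's critical delay. Call $s$ *quiet* if $z\equiv z_s$ is the only bounded solution on $\mathbb R$ of the frozen equation $\dot z=f_s(z(t-\Delta))$.

**Theorem 3 (Lifetime).** *In this setting, fix $\Delta>0$ and $\bar s>0$.*

(i) *Suppose $\Delta>\Delta_c(s)$ for all $s\in[0,\bar s]$. There are $c,H>0$ such that, for all small $\varepsilon$, $x$ rises above $x^*+c$ and falls below $x^*-c$ in every interval of $[0,\infty)$ of length $H$ on which $s(t)\le\bar s$.*

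(ii) *Suppose every $s\ge\bar s$ is quiet. Then $\sup\{|x(t)-x^*|:s(t)\ge\bar s\}\to0$ as $\varepsilon\to0$.*

(iii) *Every $s>\frac2\pi C\ell g\Delta$ is quiet.*

*Proof.* Since $\int_{\mathbb R}\sigma'=1$, we have $\partial_zX\le g/s$, and so

$$|f_s'|\le C\ell g/s.\tag{7}$$

Lemma 2 gives (iii). Also $\sigma(z-s)\le X(s,z)\le\sigma(z+s)$. By Lemma 1, $z$ is therefore bounded, uniformly in $\varepsilon$, as long as $s(t)$ stays in a fixed bounded range.

(i) Put $v=z-z_{s(t)}$. Implicit differentiation gives $|dz_s/ds|\le1$, and $0\le\dot s\le\varepsilon$. So (6) becomes

$$\dot v=\tilde f_{s(t-\Delta)}(v(t-\Delta))+O(\varepsilon),\qquad\tilde f_s(v)=f_s(z_s+v).$$

Lemma 3 applies for small $\varepsilon$. By compactness of $[0,\bar s]$, the inequality $\pm v>\eta$ implies $\pm(x-x^*)>c$ for some $c>0$.

(ii) First fix $s_1<\infty$. Take $\varepsilon_n\to0$ and times $t_n$ with $s(t_n)\in[\bar s,s_1]$. Then $t_n\to\infty$. Along a subsequence, $s(t_n)$ tends to some $s\ge\bar s$, and the translates $z(t_n+\cdot)$ converge locally uniformly to a bounded solution of the frozen equation at $s$. As $s$ is quiet, $x(t_n)\to x^*$. This proves uniform convergence on $\{\bar s\le s(t)\le s_1\}$, and settles the case $S<\infty$.

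Now let $S=\infty$, and choose $s_1\ge\max(\bar s,2C\ell g\Delta)$. Put $u=a-Cp(x)$. Differentiating $x=\mathbb E\,\sigma(y)$ gives

$$\dot u(t)=-b(t)\,[\,u(t-\Delta)+e(t)\,],\qquad b(t)=|f'_{\varepsilon t}(z(t))|,\quad|e(t)|\le\varepsilon.$$

By (7), $0<b(t)\le1/(2\Delta)$ for $t\ge s_1/\varepsilon$.

Fix $\eta>0$. For small $\varepsilon<\eta/3$, the first step gives $|u|<\eta$ on $[s_1/\varepsilon,\,s_1/\varepsilon+2\Delta]$. Suppose $t$ is the first later time with $|u(t)|=\eta$, say $u(t)=\eta$. Then

$$u(t-\Delta)\ge\eta-\tfrac12(\eta+\varepsilon)>\varepsilon.$$

Hence $\dot u(t)<0$, which is impossible at a first hitting time. So $|u|<\eta$ from then on, and (ii) follows. ∎

### 2.5 Explicit thresholds for the logistic family

We use one outside result. It is stated in terms of the Schwarzian derivative $\mathcal Sf=f'''/f'-\frac32(f''/f')^2$.

> **Díaz et al. (2025, Theorem 1.4).** Let $f\in C^3(\mathbb R)$ be bounded below, with $f(0)=0$, $f'<0$ and $\mathcal Sf<0$. If $|f'(0)|\le37/24$, then every solution of $\dot z=f(z(t-1))$ tends to $0$.

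**Proposition 1 (Critical delay at spread $s$).** *In the setting of Section 2.4, let $p$ be logistic and let $\xi$ be uniform on $[-1,1]$. For $s>0$,*

$$\Delta_c(s)=\frac{\pi s}{2Cp'(x^*)}\Big[\coth(sx^*)+\coth\big(s(1-x^*)\big)\Big].\tag{8}$$

*This function increases strictly from $\Delta_c$ to infinity. Every $s>0$ with $\Delta\le\frac{37}{12\pi}\Delta_c(s)$ is quiet, where $\frac{37}{12\pi}>0.98$. In the centered case $x^*=x_c=1/2$, every $s>0$ with $\Delta<\Delta_c(s)$ is quiet.*

*Proof.* Direct integration gives

$$X=\frac1{2s}\log\frac{1+e^{z+s}}{1+e^{z-s}},\qquad\partial_zX=\frac{\sinh s}{2s(\cosh z+\cosh s)}.$$

Inverting the first formula gives $z=\log\sinh(sX)-\log\sinh(s(1-X))$. Differentiating in $X$ yields (8). Monotonicity follows because $r\coth r$ is increasing.

In the centered case $z_s=0$, and both $\partial_zX$ and $p'(X)$ are largest at $z=0$. So $|f_s'(z_s)|$ is the Lipschitz constant of $f_s$, and Lemma 2 applies.

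In general, $\cosh z+\cosh s$ is log-convex in $z$. Hence $(\partial_zX)^{-1/2}$ is convex, which means $\mathcal SX\le0$. Since $\mathcal Sp=-k^2/2$, the composition rule gives $\mathcal Sf_s<0$. If $\Delta\le\frac{37}{12\pi}\Delta_c(s)$, the quoted theorem shows that $z_s$ attracts every frozen solution. It is also locally stable, as $\Delta<\Delta_c(s)$. The $\alpha$-limit set of a bounded solution on $\mathbb R$ is compact and invariant, so it contains $z_s$. Stability then forces the solution to equal $z_s$. ∎

**Corollary 1 (Exact lifetime and forgetting threshold).** *In the centered case of Proposition 1, let $\Delta>\Delta_c$, and define $s_c>0$ by*

$$\frac{s_c}{2}\coth\frac{s_c}{2}=\frac{\Delta}{\Delta_c}.$$

*The following hold as $\varepsilon\to0$.*

(i) *Without forgetting, the lifetime is $s_c/\varepsilon$ to leading order. For $\bar s<s_c$, oscillations of amplitude bounded away from zero persist on $[0,\bar s/\varepsilon]$. For $\bar s>s_c$, $x\to x^*$ uniformly on $[\bar s/\varepsilon,\infty)$.*

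(ii) *With $\varepsilon/\gamma=S$ fixed, such oscillations persist forever if $S<s_c$. If $S>s_c$, the long-run amplitude tends to zero.*

*Proof.* Formula (8) reduces to $\Delta_c(s)=\Delta_c\,\frac s2\coth\frac s2$. Apply Theorem 3 and Proposition 1. ∎

In this example $g=1/2$ and $s_c=\frac2\pi C\ell g\Delta\tanh(s_c/2)$. Letting $\Delta\to\infty$ shows that the constant $2/\pi$ in Theorem 3(iii) cannot be lowered.

### 2.6 Summary

Table 1 collects the thresholds for the logistic response with $x_c=1/2$ and unit speeds. The first and last two rows have $a=C/2$, and $\Delta_c=8\pi/(Ck)$ throughout.

| Population | Delay needed for oscillation |
|---|---|
| Identical agents | $\Delta_c$ |
| $N$ distinct benefits, permanent oscillation | at least $N\Delta_c$; optimal for odd $N$ |
| Atomless benefits, permanent oscillation | no finite delay suffices |
| Uniform band at age $t$ | $\Delta_c\,\frac{\varepsilon t}{2}\coth\frac{\varepsilon t}{2}$ |
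| Uniform band with forgetting, permanent oscillation | $\Delta_c\,\frac{\varepsilon}{2\gamma}\coth\frac{\varepsilon}{2\gamma}$ |

*Table 1. The last two rows hold as $\varepsilon\to0$ with $\varepsilon t$ or $\varepsilon/\gamma$ fixed.* **Conclusion:** *the threshold is governed by the product of the payoff spread and the length of memory.*

## 3 Networks and General Games

### 3.1 Agents, network and regulator

We take the rewards of Itkin's network model and let agents learn by the replicator equation. Agent $i$ mixes over activity levels $j\in\{0,1,2\}$ and has mean activity $m_i$. Its expected reward from level $j$ is $j\dot y_i$, where

$$\dot y_i=\chi_i+\lambda\sum_kw_{ki}m_k-c_iR(t),\qquad y_i(0)=0.$$

The network $W=(w_{ki})$ is directed and fixed. We assume $\lambda\ge0$ and $0\le c_i\le\bar c$. The benefits $\chi_i\in[0,\bar\chi]$ are independent, with densities at most $g$.

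The repression signal $R(t)\in[0,\bar R]$ is any measurable function, and it may depend on all the benefits. This covers every delay, every response function and every adaptive regulator of bounded force.

Initial strategies are fixed and have full support. Replicator learning multiplies the initial weight of level $j$ by $e^{jy_i}$. Thus $m_i=\phi_i(y_i)$, where $\phi_i$ increases from $0$ to $2$. Its first two derivatives are the variance and third central moment of the activity, so $0<\phi_i'\le1$ and $|\phi_i''|\le2$. We measure movement by

$$V(t,h)=\frac1N\sum_i|m_i(t+h)-m_i(t)|.$$

This dominates the change in any alarm $N^{-1}\sum_id_im_i$ with $d_i\in[0,1]$.

### 3.2 Bounds valid for every regulator

**Theorem 4 (Networks).**

(i) *Put $\Gamma=(2\lambda\|W\|_F+\bar c\bar R)/\sqrt N$, where $\|W\|_F$ is the Frobenius norm. There is a random variable $\Theta=\Theta(\chi)$ with $\mathbb E\,\Theta\le2\sqrt{g\Gamma}$ such that, for every signal $R$ and every $h>0$,*

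$$\limsup_{t\to\infty}V(t,h)\le2\Theta.$$

(ii) *Suppose the weights are nonnegative, with row and column sums at most $K$. Put $Q=\bar\chi+2\lambda K+\bar c\bar R$, and fix $t,h,\delta>0$. With probability $1-e^{-\Omega(N)}$, uniformly over such networks, every signal $R$ satisfies*

$$V(t,h)\le\frac{2gQh}{t}+\delta.$$

For example, suppose each agent averages over at least $D$ neighbors. Then $\|W\|_F^2\le N/D$. By (i), the expected largest amplitude of a limiting periodic alarm is $O(D^{-1/4})$. Part (ii) also covers sparse, strongly coupled networks.

*Proof.* (i) Let $v(t)\in[0,1]^{N+1}$ be the time average of $(m/2,\,R/\bar R)$. Then $y_i(t)/t=\chi_i+(Bv(t))_i$, where $B$ has columns $(2\lambda w_{ki})_i$ for $k\le N$, and $(-\bar Rc_i)_i$. Define

$$\Theta=\max_{v\in[0,1]^{N+1}}\frac1N\,\#\{i:\chi_i+(Bv)_i=0\}.$$

Any sequence $t_n\to\infty$ has a subsequence along which $v(t_n)$ and $v(t_n+h)$ tend to the same point $v$. If $\chi_i+(Bv)_i\ne0$, then $m_i(t_n)$ and $m_i(t_n+h)$ tend to the same endpoint of $[0,2]$. Hence $\limsup V\le2\Theta$.

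Let $\psi(r)=(1-|r|/\delta)_+$. It is $1/\delta$-Lipschitz, dominates the indicator of $\{0\}$, and satisfies $\mathbb E\,\psi(\chi_i+r)\le g\delta$ for every $r$. Let $\epsilon_i$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Chapter 4) states that

$$\mathbb E\sup_r\sum_i\epsilon_i\psi_i(r_i)\le L\;\mathbb E\sup_r\sum_i\epsilon_ir_i$$

for $L$-Lipschitz functions $\psi_i$, with $r$ ranging over any bounded set. Symmetrization followed by contraction gives

$$\mathbb E\,\Theta\le g\delta+\frac{2}{\delta N}\,\mathbb E\sup_v\langle\epsilon,Bv\rangle=g\delta+\frac1{\delta N}\sum_k\mathbb E\,|(B^\top\epsilon)_k|.$$

The last sum is at most the sum of the Euclidean norms of the columns of $B$, which is at most $N\Gamma$. Choose $\delta=\sqrt{\Gamma/g}$.

(ii) Since $|\dot y_i|\le Q$, we have $V(t,h)\le QU$, where

$$U=\int_t^{t+h}\frac1N\sum_i\phi_i'(y_i(r))\,dr.$$

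First fix a deterministic signal. The variational equation has nonnegative coefficients, so $\partial y_i(r)/\partial\chi_i\ge r$. Changing variables from $\chi_i$ to $y_i(r)$ gives

$$\mathbb E\,\phi_i'(y_i(r))\le\frac gr\int_{\mathbb R}\phi_i'=\frac{2g}{r}.$$

Thus $\mathbb EU\le2gh/t$.

Put $P(r)=\int_0^rR$ on $[0,t+h]$. For two choices of benefits and signal, Gronwall's inequality gives

$$\|y(r)-\tilde y(r)\|_1\le e^{\lambda Kr}\big(r\|\chi-\tilde\chi\|_1+N\bar c\,\|P-\tilde P\|_\infty\big).$$

Changing one benefit therefore changes $U$ by at most $b/N$, with $b$ independent of $N$. By McDiarmid's (1989) inequality, $\Pr(U>\mathbb EU+\theta)\le e^{-2N\theta^2/b^2}$.

The Gronwall estimate also shows that $U$ is Lipschitz in $P$, uniformly in $N$. The functions $P$ form a totally bounded set that does not depend on $N$. A union bound over a finite net finishes the proof. ∎

### 3.3 Potential games

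The convergence in Theorem 1 extends to any number of actions. Let $F=\nabla\Phi$, where $\Phi$ is $C^2$ near the simplex in $\mathbb R^n$. Agent $\omega$ has payoff vector $F(x)+\xi_\omega$ and plays

$$x_\omega^j(t)\propto\exp\Big(y_\omega^j+\beta_\omega\int_0^t\big[F^j(x(r-\Delta(r)))+\xi_\omega^j\big]\,dr\Big).\tag{9}$$

Assume that $\Delta(\cdot)\ge0$ is measurable and bounded, that the $y^j_\omega$ are uniformly bounded, and that $\beta_\omega\ge\beta_0>0$. The choice $\Delta(r)=r-\eta\lfloor r/\eta\rfloor$ gives multiplicative weights with step size $\eta$.

Let $M^j(v)$ be the mass of agents for whom action $j$ maximizes $v+\xi_\omega$. When ties have zero mass, the aggregate Nash equilibria are the solutions of $x=M(F(x))$.

**Theorem 5 (Potential games).** *Suppose each difference $\xi^j-\xi^k$, $j\ne k$, has density at most $g$. Then the aggregate of every solution of (9) approaches the set of Nash equilibria. If $\Phi$ is concave, it converges to the unique equilibrium.*

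*Proof.* Let $v(t)=t^{-1}\int_0^tF(x(r-\Delta(r)))\,dr$, so that $\dot v=O(1/t)$. At any vector $v$, the agents whose best action leads by at most $\rho$ have mass at most $n^2g\rho$. An agent with lead $\rho$ at $v(t)$ is within $O(e^{-\beta_0t\rho})$ of its best action. Hence $x(t)=M(v(t))+O(1/t)$, and $M$ is $L$-Lipschitz for some $L$.

Moreover, $M=\nabla J$ for the convex function

$$J(v)=\int\big[\max_j(v^j+\xi^j_\omega)-\max_j\xi^j_\omega\big]\,d\mu.$$

An $L$-Lipschitz gradient of a convex function satisfies

$$\langle M(v)-M(\tilde v),\,v-\tilde v\rangle\ge|M(v)-M(\tilde v)|^2/L.\tag{10}$$

Put $m=M(v)$, and let primes denote derivatives in $\tau=\log t$. The estimates above give

$$v'=F(m)-v+e,\qquad|e|=O(e^{-\tau}).$$

The function $\Psi=\Phi(m)+J(v)-\langle v,m\rangle$ is bounded and Lipschitz in $\tau$. By (10), almost everywhere,

$$\Psi'=\langle v'-e,\,m'\rangle\ge\frac{|m'|^2}{2L}-\frac L2|e|^2.$$

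Thus $m'\in L^2$, and $m(\tau)-m(\tau-h)\to0$ for every fixed $h$. Variation of constants now gives

$$v(\tau)=\int_0^\tau e^{-h}F(m(\tau-h))\,dh+o(1)=F(m(\tau))+o(1).$$

So every limit point satisfies $m=M(F(m))$. If $\Phi$ is concave, (10) with $v=F(m)$ and $\tilde v=F(\tilde m)$ shows that two equilibria coincide. ∎

## 4 Discussion

### 4.1 Memory and heterogeneity

Itkin attributes the partial resilience of learning agents to their memory of punishment. In the mean-field model, memory alone gives no such protection, since the agents of (1) never forget. Heterogeneity does not suffice either if forgetting is fast. Corollary 1 shows that the relevant quantity is $\varepsilon/\gamma$. At $\Delta=2\Delta_c$, for example, its critical value is about $3.83$.

### 4.2 Limitations

The dynamics have no sampling noise. They do not cover the state-dependent Q-learners or the reactive agents of Itkin's simulations.

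The lifetime is exact only in the centered case. The 2% bound for other logistic responses uses a computer-assisted theorem. The $3/2$ theorem of Liz et al. (2003) gives the same statement with $3/\pi$ in place of $37/(12\pi)$, without computer assistance.

Theorem 4 bounds movement over fixed windows and does not assert convergence. We do not claim that the exponent $1/4$ is optimal. For sparse, strongly coupled networks, our bound takes $N\to\infty$ at fixed time, and a version uniform in time remains open.

### 4.3 Relationship to prior work

That small payoff differences lead almost all agents to pure actions is Harsanyi's (1973) purification idea. Reading the replicator equation as a logit response to average payoffs follows Hofbauer et al. (2009). The Lyapunov function in Theorem 5 is adapted from Hofbauer and Sandholm (2002). Masuda (2008) found that heterogeneous adaptation rates can suppress oscillations in games without delay, by a different mechanism.

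The change of variables in Theorem 4(ii) is modeled on Wegner's (1981) estimate. The slope condition in Lemma 2 is known to exclude slowly oscillating periodic solutions (Bánhelyi et al., 2014, Theorem 4.1). The frozen part of Lemma 3 is a uniform version of a classical argument going back to Wright (1955).

## 5 Conclusion

In well-mixed replicator populations, delay sustains permanent oscillation only among agents who are exactly indifferent at equilibrium. Distinct benefits make the delay margin at least linear in the population size. A narrow continuous band of benefits turns the Hopf cycle into a transient, whose length we computed for the centered logistic model with uniform benefits. Natural next steps are learners with sampling noise and long-time bounds on sparse networks.

## Appendix A: Proofs of the Scalar Lemmas

**Notation.** In Lemmas 2 and 3 we rescale time so that $\Delta=1$.

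### A.1 Proof of Lemma 1

If $z$ exceeds $Z+C\Delta$, there is a time $t$ with $z(t)>Z+C\Delta$ and $\dot z(t)>0$. While $z$ is positive, $\dot z\le C$. Hence $t>t_0+\Delta$ and $z(t-\Delta)>Z$. This gives $u(t)<0$ and $\dot z(t)<0$, a contradiction. The lower bound is symmetric. ∎

### A.2 Proof of Lemma 2

The even function $\pi\cos\nu+\nu^2-\pi^2/4$ decreases on $[0,\pi/2]$, vanishes at $\pi/2$, and increases afterwards. It is therefore nonnegative. By Plancherel's theorem, every real $v\in H^1(\mathbb R)$ satisfies

$$\frac{\pi^2}{4}\int v^2\le\int\dot v^2+\pi\int v(t)v(t-1)\,dt.\tag{11}$$

Let $z$ be a bounded solution on $\mathbb R$, and put $u=f(z)$. Then $u$ is bounded and Lipschitz, and almost everywhere

$$|\dot u(t)|\le b\,|u(t-1)|,\qquad u(t)u(t-1)=\frac{d}{dt}\int_{z^*}^{z(t)}f.$$

Apply (11) to $u$ multiplied by a cutoff that equals $1$ on $[-T,T]$ and falls linearly to $0$ over the adjacent unit intervals. This gives

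$$\Big(\frac{\pi^2}{4}-b^2\Big)\int_{-T}^Tu^2=O(1).$$

So $u\in H^1$, and $u\to0$ at $\pm\infty$. Thus $z\to z^*$ at both ends, and $\int u(t)u(t-1)\,dt=0$. Applying (11) to $u$ itself gives $(\pi^2/4-b^2)\int u^2\le0$. Hence $u\equiv0$. ∎

### A.3 Proof of Lemma 3

We first study the frozen equation $\dot v=f_s(v(t-1))$, and then perturb it. Put $L=\sup|f_s'|>1$ and $Q=\sup|f_s|$. Call a continuous $\varphi$ on $[-1,0]$ *one-signed* if $\varphi(0)\ne0$ and either $\varphi\ge0$ or $\varphi\le0$.

**Step 1: One-signed data oscillate slowly.** Suppose $\varphi\ge0$. The frozen solution is nonincreasing until its first zero.

This zero exists. Otherwise $v$ would decrease to $0$, and eventually $f_s(v)\le-v$. Then $v(t+1)\le v(t)-\int_{t-1}^tv\le0$, a contradiction.

If $t_0$ is the first zero, then $v$ is nonincreasing on $[0,t_0+1]$ and $v(t_0+1)<0$. Let $t_1$ be the last zero in that interval. Then $v$ is nonincreasing up to $t_1+1$ and negative on $(t_1,t_1+1]$.

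Repeating the argument gives zeros $t_n$ with $t_{n+1}>t_n+1$. The solution has strict, alternating signs on the intervals $(t_n,t_{n+1})$. The maximum of $|v|$ on $[t_n,t_{n+1}]$ is $M_n=|v(t_n+1)|$. For $n\ge2$, put $I_n=\int_{t_n-1}^{t_n}|v|>0$. Integrating the equation gives

$$M_n\le LI_n\le LM_{n-1}.\tag{12}$$

**Step 2: The peaks cannot stay small.** We show that $\limsup M_n>\eta_1$ for all sufficiently small $\eta_1>0$, uniformly in $s$ and $\varphi$.

Let $b=|f_s'(0)|$. The equation $\varrho+be^{-\varrho}=0$ has a root $\varrho=\alpha+i\nu$ given by

$$\alpha=-\nu\cot\nu>0,\qquad b=\frac{\nu e^\alpha}{\sin\nu},\qquad\frac\pi2<\nu<\pi.$$

As $s$ varies, $\nu$ stays in a compact subset of $(\pi/2,\pi)$. Define

$$\zeta(t)=v(t)-b\int_{t-1}^te^{\varrho(t-r-1)}v(r)\,dr.$$

Differentiation gives $\dot\zeta=\varrho\zeta+E$, where $E(t)=f_s(v(t-1))+bv(t-1)$.

At $t_n$, $n\ge2$, the first term of $\zeta$ vanishes and $v$ has one sign on the interval of integration. The phases of the exponential lie in an arc of length $\nu<\pi$. Hence

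$$|\zeta(t_n)|\ge be^{-\alpha}\cos(\nu/2)\,I_n.\tag{13}$$

Suppose $\limsup M_n\le\eta_1$. Then $|v|\le2\eta_1$ after some zero $t_m$. In this range $|f_s(v)+bv|\le\theta|v|$, where $\theta\to0$ as $\eta_1\to0$, uniformly in $s$. Choose $n>m$ with $M_n\ge\frac12\sup_{j>m}M_j$. Since $\zeta$ is bounded and $\alpha>0$,

$$|\zeta(t_n)|=\Big|\int_{t_n}^\infty e^{-\varrho(t-t_n)}E(t)\,dt\Big|\le\theta\Big(I_n+\frac{2M_n}{\alpha}\Big)\le\theta\Big(1+\frac{2L}{\alpha}\Big)I_n.$$

For small $\eta_1$ this contradicts (13). Fix such an $\eta_1\le|v_0|$, and put $\eta=\eta_1/L$.

**Step 3: Perturbation.** Let $\mathcal K$ be the compact set of one-signed, $(Q+1)$-Lipschitz functions $\varphi$ with $|\varphi|\le B$ and $|\varphi(0)|\ge\eta_1$.

For each $(s,\varphi)\in[0,\bar s]\times\mathcal K$, choose $n\ge2$ with $M_n>\eta_1$, and a time $\tau$ slightly after $t_n+1$. By Step 1 and (12), the frozen solution has three properties:

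1. It has no zero on $[\tau-1,\tau]$.
2. It satisfies $|v(\tau)|>\eta_1$.
3. It takes values above $\eta$ and below $-\eta$ on $[0,\tau]$.

These are open conditions in the uniform norm. By the method of steps, they also hold for solutions of the differential inequality that start near $(s,\varphi)$, provided $\kappa$ is small. A finite cover of $[0,\bar s]\times\mathcal K$ gives a single $\kappa\le1$ and a single upper bound $H_0$ for $\tau$.

The solution in the lemma starts in $\mathcal K$. Whenever its last unit segment lies in $\mathcal K$ and at least $H_0$ time units remain, it returns to $\mathcal K$ after a time in $[1,H_0]$. On the way it passes both levels $\pm\eta$. Every subinterval of $[0,T]$ of length $H=2H_0$ contains one complete such excursion. ∎
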